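\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\FF}{\mathcal F}
\newcommand{\NN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\MAE}{\operatorname{MAE}}
\newcommand{\ms}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{Convergence of Message-Passing Graph Neural Networks\\ without Bounded Differences on Dense and Sparse Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

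\begin{document}
\maketitle

\begin{abstract}
Cordonnier, Keriven, Tremblay and Vaiter proved that a message-passing graph neural network on a large random graph converges to its continuous counterpart when its aggregation has small bounded differences. We remove this hypothesis for Lipschitz graph models whose latent law satisfies a $d$-dimensional Sobolev inequality. For every permutation-invariant aggregation that is Lipschitz in the normalized $\ell^p$ norm, $1\le p\le\infty$, the random part of the error on $n$ nodes is of order at most $(\ln n/N)^{\min(1/2,\,1/p+1/d)}$. Here $N$ is the order of the degrees, which may be as small as $\ln n$. One theorem thus covers means, maxima and quantiles, and its exponent is optimal for every $p$ and $d$. For power means we obtain the same rate for the whole error under a weaker geometric condition. This improves the earlier exponent $1/(2p)$ and answers a question of Cordonnier et al. The main tool is a concentration inequality for symmetric functions of independent random variables.
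\end{abstract}

\section{Introduction}

A Message-Passing Graph Neural Network (MPGNN) \cite{gilmer} updates the state of each node by aggregating the states of its neighbors. The same network can be run on graphs of every size, so one wants to know whether its output stabilizes as the graph grows. Latent position models make this question precise. The nodes are random points of a space $\X$, and the network is compared with a continuous counterpart that acts on functions on $\X$ \cite{kbv,ruiz,maskey22}.

For averaging aggregations the comparison is a law of large numbers. Practical architectures also use maxima and higher moments \cite{corso}. The main theorem of Cordonnier et al.\ \cite{cktv} treats an abstract aggregation on complete weighted graphs under three hypotheses: a continuous counterpart exists, the layers are H\"older continuous, and the layers have bounded differences $D_n$, possibly after a change of variable. It gives convergence when $D_n=o(1/\sqrt{n\ln n})$.

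The last hypothesis fails for the median and for the maximum. For the maximum, a separate argument in \cite{cktv} gives the rate $(\ln n/n)^{1/d}$ in latent dimension $d$. For the power mean of order $p$, their main theorem gives $(\ln n/n)^{1/(2p)}$. This degenerates as $p\to\infty$, although the power mean tends to the maximum. They conclude by asking for a unified proof with a smooth transition between the rates.

\paragraph{Contributions.}
Our main result, Theorem~\ref{th:main}, has no bounded differences hypothesis. It assumes instead that the graph model is Lipschitz, that the layers are H\"older in the edge weights as well as in the states, and that the latent law satisfies a Sobolev inequality. The latter holds for every density bounded above and below on a connected Lipschitz domain. For layers that are Lipschitz in the normalized $\ell^p$ norm, the random part of the error has exponent
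\begin{equation}\label{eq:gamma}
\gamma(p,d)=\min\Bigl(\frac12,\ \frac1p+\frac1d\Bigr),
\end{equation}
with a constant independent of $p$. The theorem allows Bernoulli edges, down to logarithmic degrees. As in \cite{cktv}, the bound also contains a deterministic bias. For a class that includes weighted means, power means, maxima and quantiles, we prove that the counterpart exists and that the bias obeys the same rate (Proposition~\ref{pr:between}).

For power means, Theorem~\ref{th:power} improves the exponent $1/(2p)$ to $\min(1/2,1/p)$ with no assumption on the model. It gives $\gamma(p,d)$ under the assumptions that \cite{cktv} make for the maximum. Theorem~\ref{th:lower} shows that all these exponents are optimal. Remark~\ref{rk:median} shows that bounded differences cannot simply be dropped on a disconnected latent space.

\paragraph{Related work.}
The closest work is \cite{cktv}. We take from it the framework, the notion of continuous counterpart, and the layer-by-layer propagation of errors. Its rates for generalized means and maxima, on complete weighted graphs, are those used in the recent paper of Keriven and Viegas \cite{kv}. Sparse Bernoulli edges are treated for spectral networks in \cite{kbv}, and for mean and normalized sum aggregation in \cite{maskey24}. Benedikt and Zhukovskii \cite{bz} prove convergence laws on random graphs for terms built from averages and maxima. Lipschitz continuity in normalized $\ell^p$ norms is used by Levin et al.\ \cite{levin}. For set functions invariant under duplication, they obtain the Wasserstein convergence rate of the empirical measure.

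Our probabilistic tool, Theorem~\ref{th:conc}, should be compared with two standard arguments. Gaussian concentration for product measures gives the exponent $\min(1/2,1/p)$ \cite{ledoux,lei}, so the theorem is classical for $p\le2$. Matching two samples gives the exponent $1/d$, up to logarithms \cite{ls,gts}; this idea yields sharp thresholds for geometric graphs in \cite{goel}. The exponent \eqref{eq:gamma} exceeds both whenever $2<p<\infty$ and $d\ge3$. For instance, for power means with $d=3$ and $p=6$, the exponent is $1/12$ in \cite{cktv}, $1/6$ and $1/3$ by these two arguments, and $1/2$ here. Concentration of particular optimization costs for large $p$ is proved in \cite{dmt,gkt}, using the structure of the optimizers. We use only symmetry and continuity. Our proof combines exponential tilting \cite{ledoux} and the entropy chain rule, as in Marton's method \cite{marton}, with a stopping time. That symmetries can improve functional inequalities is known in other settings \cite{bce}.

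\paragraph{Outline.}
Sections~\ref{s:def} to~\ref{s:cont} define the random graphs, the networks and their limits. Section~\ref{s:cv} states the results. Full proofs are in the appendices.

\section{Notations and Definitions}\label{s:def}

The latent space $\X$ is a compact subset of $\R^D$, with Euclidean norm $|\cdot|$ and closed balls $B(x,r)$. Feature vectors carry the supremum norm $\|\cdot\|$. All functions are Borel, and $\ms{\cdot}$ denotes a multiset. For $a_1,\dots,a_k\ge0$ we write
\[
\av{a_j}_p=\Bigl(\frac1k\sum_{j=1}^ka_j^p\Bigr)^{1/p},\qquad \av{a_j}_\infty=\max_ja_j .
\]
This quantity is nondecreasing in $p$. For $y,y'\in(\R^D)^k$, let $\delta_p(y,y')=\langle|y_j-y_j'|\rangle_p$, and let $\delta_H(y,y')$ be the fraction of indices with $y_j\ne y_j'$. A function of $y$ is \emph{symmetric} if it is invariant under permutations of $y_1,\dots,y_k$. Constants $C,c>0$ may change from line to line. They never depend on the sample size, the sparsity or the failure probability.

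\subsection{Random Graph Models}

A \emph{model} consists of a probability measure $P$ on $\X$, a bounded input $f:\X\to\R^{d_0}$, and symmetric kernels $W:\X^2\to[0,1]$ and $U:\X^2\to[u,1]$ with $u>0$. Fix $n\ge2$ and a sparsity level $\theta\in(0,1]$, which may depend on $n$. Draw $X_1,\dots,X_n$ independently from $P$. Given these points, join each pair $i\ne j$ independently with probability $\theta U(X_i,X_j)$, by an edge of weight $w_{ij}=W(X_i,X_j)$. The complete weighted graphs of \cite{cktv} are the case $\theta=U=u=1$.

Let $\NN(i)$ be the set of neighbors of $i$, and put
\[
N=(n-1)\theta u,\qquad P_x(dy)=\frac{U(x,y)\,P(dy)}{\int U(x,\cdot)\,dP}.
\]
Given $X_i=x$, the degree of $i$ is binomial with mean at least $N$. Given also $\NN(i)$, the positions of the neighbors are independent with law $P_x$. Note that $uP\le P_x\le P/u$.

\subsection{Regular Models}

\begin{definition}[Sobolev property]
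Let $d\ge2$ and $S>0$. The measure $P$ has the $(d,S)$-Sobolev property if
\begin{equation}\label{eq:sob}
\inf_{c\in\R}\|g-c\|_{L^{d/(d-1)}(P)}\le S\int|\nabla g|\,dP\qquad\text{for all }g\in C^1(\R^D).
\end{equation}
A model is \emph{regular} if $P$ has this property and $f$, $W$ and $U$ are Lipschitz.
\end{definition}

Inequality \eqref{eq:sob} is the classical Sobolev--Poincar\'e inequality. It holds for the uniform measure on a bounded connected Lipschitz domain \cite{mazya} and on a compact connected smooth submanifold \cite{hebey}. In both cases $d$ is the maximum of $2$ and the intrinsic dimension. The property survives multiplication by a density bounded above and below. In particular, if $P$ has constant $S$, then every $P_x$ has constant $S/u^2$.

\section{Message-Passing Graph Neural Networks}

An MPGNN with $L$ layers starts from $z_i^{(0)}=f(X_i)$ and computes
\[
z_i^{(l)}=F^{(l)}\Bigl(z_i^{(l-1)},\ms{(z_j^{(l-1)},w_{ij}):j\in\NN(i)}\Bigr)\in\R^{d_l},\qquad 1\le l\le L.
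\]
The \emph{equivariant} output is $(z_i^{(L)})_{i\le n}$. The \emph{invariant} output is $R(\ms{z_i^{(L)}}_{i\le n})\in\R^{d_L}$, for a readout $R$.

The following examples describe one coordinate of $F(z_0,\ms{(z_j,w_j)}_{j\le k})$. The messages are $g_j=g(z_j,w_j)$, with $g$ bounded and Lipschitz.

\begin{example}[Weighted means and attention]\label{ex:mean}
The output is $\sum_jc_jg_j/\sum_jc_j$, where $c_j=c(z_0,z_j,w_j)$ is Lipschitz and lies between two positive constants.
\end{example}
\begin{example}[Power means and maximum]\label{ex:power}
The output is $\av{g_j}_p$, where $g\ge0$ and $1\le p\le\infty$.
\end{example}
\begin{example}[Soft maximum]\label{ex:soft}
The output is $\lambda^{-1}\ln\bigl(\frac1k\sum_je^{\lambda g_j}\bigr)$, where $\lambda>0$.
\end{example}
\begin{example}[Quantiles]\label{ex:quant}
The output is $g_{(\lceil bk\rceil)}$, where $0<b\le1$ and $g_{(1)}\le\dots\le g_{(k)}$ are the sorted messages. The median is the case $b=1/2$.
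\end{example}
\begin{example}[Sort pooling]\label{ex:sort}
The output is $\sum_j\omega_{k,j}g_{(j)}$, where $\sum_j|\omega_{k,j}|\le1$.
\end{example}

\section{Continuous Counterparts on Random Graph Models}\label{s:cont}

The limit network is defined recursively through expected outputs. Put $f^{(0)}=f$. Given $f^{(l-1)}$, define for $x\in\X$ and $y\in\X^k$
\[
\Phi^{(l)}_{x,k}(y)=F^{(l)}\Bigl(f^{(l-1)}(x),\ms{(f^{(l-1)}(y_j),W(x,y_j))}_{j\le k}\Bigr).
\]

\begin{assumption}[Continuous counterpart]\label{as:lim}
There are bounded functions $f^{(1)},\dots,f^{(L)}$ such that
\[
s_a^{(l)}:=\sup_{k\ge a}\ \sup_{x\in\X}\Bigl\|\int\Phi^{(l)}_{x,k}\,dP_x^{\otimes k}-f^{(l)}(x)\Bigr\|\longrightarrow0\qquad(a\to\infty).
\]
\end{assumption}

For $U=1$ this is the condition of \cite{cktv}, written with suprema in place of essential suprema. We call $s^{(l)}_a$ the \emph{bias}. The equivariant error is the maximum absolute error
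\[
\MAE=\max_{i\le n}\bigl\|z_i^{(L)}-f^{(L)}(X_i)\bigr\|.
\]

\section{Convergence to the Continuous Counterpart}\label{s:cv}

Throughout this section, $\rho\in(0,1)$ is a failure probability and
\begin{equation}\label{eq:tau}
t=\ln\frac{6n(d_1+\dots+d_L)}{\rho},\qquad\tau=\frac tN .
\end{equation}

\subsection{The Sobolev Method}

\begin{assumption}[H\"older property of order $p$]\label{as:hol}
There are $p\in[1,\infty]$, $\alpha\in(0,1]$ and $K\ge1$ such that every layer $F$ satisfies, for all $k\ge1$ and all arguments,
\begin{multline*}
\bigl\|F(z_0,\ms{(z_j,w_j)}_{j\le k})-F(z_0',\ms{(z_j',w_j')}_{j\le k})\bigr\|\\
\le K\Bigl(\|z_0-z_0'\|+\av{\|z_j-z_j'\|+|w_j-w_j'|}_p\Bigr)^{\alpha}.
\end{multline*}
\end{assumption}

The assumption weakens as $p$ grows. For $p=\infty$ it is the H\"older assumption of \cite{cktv}, extended to the weights. With $\alpha=1$, it holds with order $1$ for Example~\ref{ex:mean}, with order $p$ for Example~\ref{ex:power}, and with order $\infty$ for Examples~\ref{ex:soft} to~\ref{ex:sort} (Appendix~\ref{a:ex}).

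\begin{assumption}[Readout]\label{as:read}
The readout satisfies $\|R(\ms{z_i})-R(\ms{z_i'})\|\le K\av{\|z_i-z_i'\|}_p$. Moreover, there is a vector $\mathcal R$ such that $r_n:=\|\E R(\ms{f^{(L)}(X_i)}_{i\le n})-\mathcal R\|\to0$.
\end{assumption}

\begin{theorem}[Convergence without bounded differences]\label{th:main}
Suppose that Assumptions~\ref{as:lim} and~\ref{as:hol} hold and that $N\ge8t$. Consider either of the following settings:
\begin{enumerate}
\item[(a)] the model is regular, and $\gamma=\min(1/2,\,1/p+1/d)$;
\item[(b)] the model is arbitrary, $p<\infty$, and $\gamma=1/(2p)$.
\end{enumerate}
Then the following bounds hold with probability at least $1-\rho$.
\begin{itemize}
\item \textbf{Equivariant case.}
\begin{equation}\label{eq:main}
\MAE\le C\Bigl(\tau^{\gamma\alpha^L}+\sum_{l=1}^L\bigl(s^{(l)}_{N/2}\bigr)^{\alpha^{L-l}}\Bigr).
\end{equation}
\item \textbf{Invariant case.} Under Assumption~\ref{as:read}, $\|R(\ms{z_i^{(L)}}_{i\le n})-\mathcal R\|$ is at most $r_n$ plus the right-hand side of \eqref{eq:main}.
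\end{itemize}
In (a), $C$ depends only on $K,\alpha,L,d,S,u$, the diameter of $\X$ and the Lipschitz constants of $f,W,U$. In (b), it depends only on $K,\alpha,L$ and $\max_l\sup_x\|f^{(l)}(x)\|$.
\end{theorem}

Setting (a) is the substance of the theorem. Setting (b) follows from classical concentration in Hamming distance, and shows what remains when regularity is lost. The same argument recovers the bound of \cite{cktv} under their hypotheses (Remark~\ref{rk:old}). Setting (a) rests on the following inequality.

\begin{theorem}[Concentration of symmetric functions]\label{th:conc}
Let $P$ have the $(d,S)$-Sobolev property, and let $p\in[1,\infty]$ and $\beta\in(0,1]$. Let $\Phi:\X^k\to\R$ be symmetric, with $|\Phi(y)-\Phi(y')|\le\delta_p(y,y')^\beta$. Then, under $P^{\otimes k}$ and for every $t\ge1$,
\[
\P\Bigl(|\Phi-\E\Phi|>C_d\,S^\beta\,(t/k)^{\beta\gamma(p,d)}\Bigr)\le2e^{-t},
\]
where $C_d$ depends only on $d$.
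\end{theorem}

Symmetry is essential, since $k^{-1/p}$ times a coordinate of $y_1$ has fluctuations of order $k^{-1/p}$. As an illustration, take $k$ uniform points in the square. The $\infty$-Wasserstein distance from their empirical measure to the uniform law is of order $(\ln k)^{3/4}k^{-1/2}$ \cite{ls}. Theorem~\ref{th:conc} shows that its fluctuations are sub-Gaussian at the smaller scale $k^{-1/2}$.

\begin{proof}[Sketch of proof of Theorems~\ref{th:main} and~\ref{th:conc}]
(See Appendices~\ref{a:conc} and~\ref{a:main}.) Tilt $P^{\otimes k}$ by $e^{\lambda\Phi}$ and reveal the points one by one. The Sobolev property bounds the entropy of step $j$ by a conditional moment of $\nabla_j\Phi$. By symmetry this gradient can be replaced by $\nabla_k\Phi$, so the conditional moments form a martingale, and Doob's inequality controls all steps at once. The tilted law is therefore close to a law of small entropy, which yields concentration. We apply this to each neighborhood and propagate the errors through the layers.
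\end{proof}

\begin{corollary}
On a regular model, let an MPGNN satisfy Assumption~\ref{as:lim}, and Assumption~\ref{as:hol} with $p=\infty$. If $n\theta/\ln n\to\infty$, then $\MAE\to0$ almost surely.
\end{corollary}
\begin{proof}
Take $\rho=n^{-2}$ in Theorem~\ref{th:main} and apply the Borel--Cantelli lemma.
\end{proof}

Assumption~\ref{as:lim} allows the bias to decay arbitrarily slowly. A simple property of averages rules this out. Say that a real aggregation $A$ has the \emph{betweenness property} if $A(z_0,\mathcal M\uplus\mathcal M')$ lies between $A(z_0,\mathcal M)$ and $A(z_0,\mathcal M')$ for all nonempty multisets $\mathcal M,\mathcal M'$. Here $\uplus$ is the union with multiplicities.

\begin{proposition}[Existence of the limit and control of the bias]\label{pr:between}
On a regular model, let each layer have the form $F(z_0,\mathcal M)=\psi(z_0,A(z_0,\mathcal M))$ with $\psi$ Lipschitz. Suppose that the vector-valued aggregation $A$ satisfies Assumption~\ref{as:hol} with $\alpha=1$, and that each of its coordinates has the betweenness property. Then Assumption~\ref{as:lim} holds with $s_a^{(l)}\le Ca^{-\gamma(p,d)}$. Consequently, if $N\ge8t$, then with probability at least $1-\rho$,
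\[
\MAE\le C\tau^{\gamma(p,d)} .
\]
Here $C$ depends also on the Lipschitz constants of the maps $\psi$ and on the numbers of coordinates of the aggregations $A$.
\end{proposition}

The proof is in Appendix~\ref{a:ex}. The proposition applies to any concatenation of Examples~\ref{ex:mean} to~\ref{ex:quant}. For the soft maximum, its constant does not depend on $\lambda$.

\subsection{Convergence of Power Mean Aggregation}

Power means need less geometry. Say that $P$ \emph{retains volume in dimension $d$} if, for some $\kappa>0$,
\begin{equation}\label{eq:vol}
P(B(x,r))\ge\kappa r^d\qquad(x\in\X,\ 0<r\le1).
\end{equation}
For $d=D$ this is, up to constants, the condition used for the maximum in \cite{cktv}. It does not require $\X$ to be connected. Consider the layers and limits given coordinatewise by
\begin{equation}\label{eq:pm}
z_i^{(l)}=\av{w_{ij}\,m^{(l)}(z_j^{(l-1)})}_p,\qquad f^{(l)}(x)=\bigl\|W(x,\cdot)\,m^{(l)}\circ f^{(l-1)}\bigr\|_{L^p(P_x)},
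\end{equation}
where $j$ runs over $\NN(i)$ and the $m^{(l)}$ are nonnegative, bounded and Lipschitz.

\begin{theorem}[From the mean to the maximum]\label{th:power}
Let $N\ge8t$. Each of the following bounds holds for the network \eqref{eq:pm} with probability at least $1-\rho$, and with $C$ independent of $p$.
\begin{enumerate}
\item[(i)] On an arbitrary model, $\MAE\le C\tau^{\min(1/2,1/p)}$ for $1\le p<\infty$.
\item[(ii)] If \eqref{eq:vol} holds and $f,W,U$ are Lipschitz, then for $1\le p\le\infty$,
\[
\MAE\le C\tau^{\gamma(p,d)}\quad\text{if }d\ge2,\qquad\MAE\le C\bigl(\sqrt{\tau/p}+\tau\bigr)\quad\text{if }d=1.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{a:power}. For $d\ge3$, the exponent stays at $1/2$ up to the Sobolev exponent $p=2d/(d-2)$, and then decreases continuously to $1/d$. Table~\ref{tab} compares the rates.

\begin{table}[ht]
\centering\small
\begin{tabular}{llcc}\toprule
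Layers&Model&From \cite{cktv}&This paper\\\midrule
Any, of order $p$&regular&$(1/p-1/2)_+$&$\min(1/2,1/p+1/d)$\\
Any, of order $p<\infty$&arbitrary&$(1/p-1/2)_+$&$1/(2p)$\\
Power mean&\eqref{eq:vol}, Lipschitz&$1/(2p)$; $1/d$ if $p=\infty$&$\min(1/2,1/p+1/d)$\\
Power mean, $p<\infty$&arbitrary&$1/(2p)$&$\min(1/2,1/p)$\\\bottomrule
\end{tabular}
\caption{Exponents of $1/n$ on complete graphs, for $\alpha=1$ and $d\ge2$, up to logarithms. The first two rows exclude the bias. Their third column uses the bounded differences $O(n^{-1/p})$ implied by Assumption~\ref{as:hol}.}\label{tab}
\end{table}

\subsection{Optimality}

\begin{theorem}[Lower bounds]\label{th:lower}
Let $P$ be uniform on $[0,1]^d$ with $d\ge2$, let $W=U=u=1$, and let $\nu$ be an integer with $1\le\nu\le N/8$. In each case below there are an input $f:\X\to[0,1]$, which may depend on $\nu/N$, and a one-layer network such that
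\[
\P\bigl(\MAE\ge c\,(\nu/N)^{\gamma}\bigr)\ge c^{\nu},\qquad c=c(p,d)\in(0,1/e).
\]
\begin{enumerate}
\item[(i)] $\gamma=\gamma(p,d)$, the layer is a power mean of order $p$, and $f$ is $1$-Lipschitz.
\item[(ii)] $p<\infty$, $\gamma=\min(1/2,1/p)$, and the layer is a power mean of order $p$.
\item[(iii)] $p<\infty$, $\gamma=1/(2p)$, and the layer satisfies Assumptions~\ref{as:lim} and~\ref{as:hol} with $K=\alpha=1$.
\end{enumerate}
In cases (i) and (iii), for every $\alpha$ and $L$ there is also an $L$-layer network, with the same input, that satisfies both assumptions with $K=1$ and has
\[
\sum_{l=1}^L\bigl(s^{(l)}_{N/2}\bigr)^{\alpha^{L-l}}\le CN^{-\gamma\alpha^L},\qquad\P\bigl(\MAE\ge c\,(\nu/N)^{\gamma\alpha^L}\bigr)\ge c^\nu .
\]
\end{theorem}

The proof is in Appendix~\ref{a:ex}. If $\rho\le1/n$ and $n$ is large, the largest $\nu$ with $c^\nu>\rho$ is of order $t$. In this range the first term of \eqref{eq:main} and the bounds of Theorem~\ref{th:power} (with $d\ge2$) are therefore attained up to constants. For small fixed $\rho$ they are attained up to the logarithm, which we do not claim to be necessary.

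\begin{remark}[A disconnected model]\label{rk:median}
In Theorem~\ref{th:main}(a), volume retention cannot replace the Sobolev property. Let $P$ be uniform on $[0,1]\cup[2,3]$, let $f(x)=x$ and $W=U=\theta=1$, and take one median layer. The sample median converges in law to the uniform distribution on $\{1,2\}$, so Assumption~\ref{as:lim} holds with $f^{(1)}=3/2$. The outputs never lie in $(1,2)$. Hence $\MAE\ge1/2$ for every $n$.
\end{remark}

\section{Conclusion}

On a regular random graph model, permutation invariance and H\"older continuity already force an aggregation to concentrate. The optimal exponent $\min(1/2,1/p+1/d)$ joins the rate of the mean to that of the maximum, on dense graphs and on graphs of logarithmic degree. Our sparse model requires $U$ to be bounded below, although the weights may vanish. Unweighted geometric graphs with a shrinking radius are therefore not covered.

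\appendix

\section{Proof of Theorem~\ref{th:conc}}\label{a:conc}

Since $\delta_p$ is nondecreasing in $p$, we may increase $p$ until $1/p+1/d\le1/2$ without changing $\gamma=\gamma(p,d)$. Define $q$ and $\sigma$ by
\[
\frac1q=1-\frac1p,\qquad\frac1\sigma=\frac1q-\frac1d=1-\gamma .
\]
Then $1\le q<\sigma\le2$. Put $\Lambda=60dS$. In this appendix $\|\cdot\|_r$ is the norm of $L^r(P)$, and $H(\cdot\,|\,\cdot)$ is relative entropy.

\begin{lemma}[One point]\label{le:one}
Let $h\in C^1(\R^D)$ be positive with $\int h\,dP=1$, and let $J(h)=(\int|\nabla\ln h|^qh\,dP)^{1/q}$. Then $\int h\ln h\,dP\le(\Lambda J(h))^\sigma$.
\end{lemma}
\begin{proof}
If $0$ is a median of $g$, then $|c|\le2\|g-c\|_1$ for every $c$. Hence \eqref{eq:sob} gives $\|g\|_{d/(d-1)}\le3S\|\nabla g\|_1$ for such $g$.

Let $v=h^{1/q}$, so that $\|v\|_q=1$ and $\|\nabla v\|_q\le J(h)$. Let $\mu>0$ be a median of $v$, and put $b=\sigma(d-1)/d=1+\sigma/p\in[1,2]$. The function $g=\operatorname{sgn}(v-\mu)|v-\mu|^b$ is $C^1$ and has median $0$. By H\"older's inequality,
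\[
\|v-\mu\|_\sigma^b\le3Sb\int|v-\mu|^{b-1}|\nabla v|\,dP\le6S\,\|v-\mu\|_\sigma^{b-1}J(h).
\]
Thus $\|v-\mu\|_\sigma\le6SJ(h)$. Also $|1-\mu|\le\|v-\mu\|_q\le\|v-\mu\|_\sigma$, so $\|v-1\|_\sigma\le12SJ(h)$.

Let $\phi(a)=a\ln a-a+1$, which is at most $(a-1)^2$. Where $v\le2$, we have
\[
\phi(v^q)\le(v^2-1)^2\le9|v-1|^\sigma .
\]
Where $v>2$, we use $\ln v\le v^{\sigma-q}/(\sigma-q)$ and $q/(\sigma-q)=d/\sigma\le d$ to get
\[
\phi(v^q)\le qv^q\ln v\le d\,v^\sigma\le4d\,|v-1|^\sigma .
\]
Therefore $\int h\ln h\,dP=\int\phi(v^q)\,dP\le5d\,(12SJ(h))^\sigma\le(\Lambda J(h))^\sigma$.
\end{proof}

The next lemma is where symmetry enters.

\begin{lemma}[Tilted laws]\label{le:tilt}
Let $\Psi:(\R^D)^k\to\R$ be smooth, symmetric and $1$-Lipschitz for $\delta_p$. For $\lambda>0$, let $Q$ be the probability measure proportional to $e^{\lambda\Psi}P^{\otimes k}$. There is a probability measure $\widetilde Q$ such that
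\[
\widetilde Q(E)\ge Q(E)-\frac1{40}\quad\text{for all events }E,\qquad H(\widetilde Q\,|\,P^{\otimes k})\le k\Bigl(\frac{40\Lambda\lambda}{k}\Bigr)^\sigma .
\]
\end{lemma}
\begin{proof}
Let $\FF_j$ be the $\sigma$-algebra generated by $y_1,\dots,y_j$. Let $\varphi_k=e^{\lambda\Psi}/\E e^{\lambda\Psi}$ be the density of $Q$, and let $\varphi_j(y_1,\dots,y_j)$ be its integral against $P$ in the last $k-j$ variables. These functions are positive and smooth, because $P$ has compact support, and $\varphi_0=1$. Under $Q$, the conditional density of $y_j$ given $\FF_{j-1}$ is
\[
h_j=\varphi_j(y_1,\dots,y_{j-1},\cdot)\big/\varphi_{j-1}(y_1,\dots,y_{j-1}).
\]
Differentiation under the integral gives $\nabla\ln h_j(y_j)=\lambda\,\E_Q[\nabla_j\Psi\mid\FF_j]$. By Jensen's inequality,
\begin{equation}\label{eq:mart}
J(h_j)^q\le\lambda^q\,\E_Q\bigl[|\nabla_j\Psi|^q\bigm|\FF_{j-1}\bigr]=\lambda^qM_{j-1},\qquad M_j:=\E_Q\bigl[|\nabla_k\Psi|^q\bigm|\FF_j\bigr].
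\end{equation}
The equality holds because exchanging $y_j$ and $y_k$ preserves $Q$, fixes $y_1,\dots,y_{j-1}$, and turns $\nabla_j\Psi$ into $\nabla_k\Psi$.

The sequence $(M_j)$ is a nonnegative $Q$-martingale. By duality, the Lipschitz condition gives $\sum_j|\nabla_j\Psi|^q\le k^{-q/p}=k^{1-q}$ everywhere. By symmetry again, $M_0\le k^{-q}$. Let $T$ be the first $j\in\{0,\dots,k-1\}$ with $M_j>40k^{-q}$, and let $T=k$ if there is none. Doob's maximal inequality gives $Q(T<k)\le1/40$. The event $\{T\ge j\}$ belongs to $\FF_{j-1}$, and on it $J(h_j)\le40\lambda/k$ by \eqref{eq:mart}.

Set $\widetilde Q=\varphi_T\,P^{\otimes k}$. Since $(\varphi_j)$ is a $P^{\otimes k}$-martingale, optional stopping shows that $\widetilde Q$ is a probability measure that agrees with $Q$ on $\FF_T$. In particular
\[
\widetilde Q(E)\ge Q(E\cap\{T=k\})\ge Q(E)-1/40 .
\]
Finally, $\ln\varphi_T=\sum_{j\le T}\ln h_j(y_j)$ is $\FF_T$-measurable. By Lemma~\ref{le:one},
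\[
H(\widetilde Q\,|\,P^{\otimes k})=\E_Q\ln\varphi_T=\sum_{j=1}^k\E_Q\Bigl[\mathbf 1_{T\ge j}\int h_j\ln h_j\,dP\Bigr]\le k\Bigl(\frac{40\Lambda\lambda}k\Bigr)^\sigma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:conc}]
First let $\Psi$ be as in Lemma~\ref{le:tilt}. We claim that for all $r\in\R$ and $t\ge1$,
\begin{equation}\label{eq:half}
\P(\Psi\ge r)\ge e^{-t}\quad\Longrightarrow\quad\P\bigl(\Psi\ge r-800\Lambda(t/k)^\gamma\bigr)\ge e^{-t/2}.
\end{equation}
Choose $\lambda$ with $k(40\Lambda\lambda/k)^\sigma=t/4$, and let $E=\{\Psi\ge r-5t/\lambda\}$. Note that
\[
5t/\lambda=200\cdot4^{1/\sigma}\Lambda(t/k)^\gamma\le800\Lambda(t/k)^\gamma .
\]
The hypothesis gives $\E e^{\lambda\Psi}\ge e^{\lambda r-t}$, so $Q(E^c)\le e^{-4t}\le1/40$. Hence $a:=\widetilde Q(E)\ge0.95$. Relative entropy does not increase when we pass to the partition $\{E,E^c\}$. Therefore
\[
\frac t4\ge a\ln\frac1{\P(E)}+a\ln a+(1-a)\ln(1-a)\ge0.95\ln\frac1{\P(E)}-0.2 .
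\]
As $t\ge1$, this gives $\ln(1/\P(E))\le0.45t/0.95<t/2$, which proves \eqref{eq:half}.

Suppose that $\P(\Psi\ge r)\ge e^{-t}$, and choose $j\ge0$ with $t\le2^j<2t$. Apply \eqref{eq:half} successively with $2^j,2^{j-1},\dots,1$. The shifts form a geometric series of ratio $2^{-\gamma}\le2^{-1/d}$, so
\[
\P\bigl(\Psi\ge r-C_dS(t/k)^\gamma\bigr)\ge e^{-1/2}>1/2 .
\]
Thus $r\le\mu+C_dS(t/k)^\gamma$ for any median $\mu$ of $\Psi$. It follows that $\P(\Psi>\mu+C_dS(t/k)^\gamma)\le e^{-t}$. The same holds for $-\Psi$, and Lemma~\ref{le:center} replaces the median by the mean.

For a general $\Phi$, let $\eps=S(t/k)^\gamma$ and take $\Phi_\eps$ from Lemma~\ref{le:smooth}. The above applies to $\Psi=\eps^{1-\beta}\Phi_\eps$. With probability at least $1-2e^{-t}$, we obtain $|\Phi-\E\Phi|\le4\eps^\beta+C_d\eps^\beta$.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{a:main}

\begin{lemma}[Regularity of the limit]\label{le:reg}
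In setting (a), $f^{(l)}$ is $\alpha^l$-H\"older with constant $C$, and for all $k$,
\begin{equation}\label{eq:reg}
\|\Phi^{(l)}_{x,k}(y)-\Phi^{(l)}_{x',k}(y')\|\le C\bigl(|x-x'|+\delta_p(y,y')\bigr)^{\alpha^l}.
\end{equation}
\end{lemma}
\begin{proof}
We use induction on $l$; the function $f^{(0)}$ is Lipschitz. Suppose that $f^{(l-1)}$ is $b$-H\"older with $b=\alpha^{l-1}$. So is $W$, because $\X$ is bounded. Then \eqref{eq:reg} follows from Assumption~\ref{as:hol} and Jensen's inequality $\langle a_j^b\rangle_p\le\langle a_j\rangle_p^b$.

Put $\beta=\alpha^l$ and $\eps=|x-x'|>0$, and let $\Phi$ be a coordinate of $\Phi^{(l)}_{x,k}$. We show that, uniformly in $k$,
\begin{equation}\label{eq:law}
\Bigl|\int\Phi\,dP_x^{\otimes k}-\int\Phi\,dP_{x'}^{\otimes k}\Bigr|\le C\eps^\beta .
\end{equation}
By Lemma~\ref{le:smooth}, we may replace $\Phi$ by a smooth $\Phi_\eps$ that is $C\eps^{\beta-1}$-Lipschitz for $\delta_p$, and hence for $\delta_\infty$. Thus $\sum_j|\nabla_j\Phi_\eps|\le C\eps^{\beta-1}$.

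The function $\zeta=d(P_{x'}-P_x)/dP$ has $P$-mean zero. It satisfies $|\zeta|\le C\eps$, since $U$ is Lipschitz and $U\ge u$. For $r\in[0,1]$ let $\pi_r=(1-r)P_x+rP_{x'}$, so that $\pi_r\ge uP$. By \eqref{eq:sob}, every $g\in C^1$ satisfies
\[
\Bigl|\int g\zeta\,dP\Bigr|\le C\eps\inf_c\|g-c\|_{L^1(P)}\le C\eps\int|\nabla g|\,d\pi_r .
\]
Applying this in each of the $k$ variables gives
\[
\Bigl|\frac d{dr}\int\Phi_\eps\,d\pi_r^{\otimes k}\Bigr|\le C\eps\int\sum_j|\nabla_j\Phi_\eps|\,d\pi_r^{\otimes k}\le C\eps^\beta,
\]
which proves \eqref{eq:law}. Combine \eqref{eq:reg} with \eqref{eq:law} and let $k\to\infty$. We get $\|f^{(l)}(x)-f^{(l)}(x')\|\le C\eps^\beta$.
\end{proof}

\begin{proof}[Proof of the equivariant case]
Let $k_i=|\NN(i)|$, and define
\[
e_l=\max_i\|z_i^{(l)}-f^{(l)}(X_i)\|,\qquad
\xi_l=\max_i\bigl\|\Phi^{(l)}_{X_i,k_i}\bigl((X_j)_{j\in\NN(i)}\bigr)-f^{(l)}(X_i)\bigr\| .
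\]
We have $e_0=0$. If no node is isolated, Assumption~\ref{as:hol} gives $e_l\le K(2e_{l-1})^\alpha+\xi_l$. Since $(a+b)^\alpha\le a^\alpha+b^\alpha$, we obtain the deterministic bound
\begin{equation}\label{eq:prop}
\MAE=e_L\le C\sum_{l=1}^L\xi_l^{\,\alpha^{L-l}} .
\end{equation}

By \eqref{eq:chernoff} below, $\P(k_i<N/2)\le e^{-N/8}\le e^{-t}$. Condition on $X_i=x$ and on $\NN(i)$, with $k_i=k\ge N/2$. The neighbors then have law $P_x^{\otimes k}$, and $t/k\le2\tau$. Let $\Phi$ be a coordinate of $\Phi^{(l)}_{x,k}$. We claim that
\begin{equation}\label{eq:local}
|\Phi-\E\Phi|\le C\tau^{\gamma\alpha^l}
\end{equation}
with conditional probability at least $1-2e^{-t}$. In setting (a), this is Theorem~\ref{th:conc} for $P_x$, together with \eqref{eq:reg}. In setting (b), Assumption~\ref{as:hol} and the boundedness of $f^{(l-1)}$ give $|\Phi(y)-\Phi(y')|\le C\delta_H(y,y')^{\alpha/p}$. Lemma~\ref{le:ham} then gives the bound $C\tau^{\alpha/(2p)}$, which implies \eqref{eq:local} because $\tau\le1$.

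Take a union bound over nodes, layers and coordinates. Outside an event of probability $n(1+2\sum_ld_l)e^{-t}\le\rho/2$, all degrees are at least $N/2$ and $\xi_l\le C\tau^{\gamma\alpha^l}+s^{(l)}_{N/2}$ for every $l$. Inserting this in \eqref{eq:prop} proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of the invariant case]
Let $G(y)=R(\ms{f^{(L)}(y_i)}_{i\le n})$ and $X=(X_1,\dots,X_n)$. The error is at most
\[
K\MAE+\|G(X)-\E G(X)\|+r_n .
\]
In setting (a), $G$ is $\alpha^L$-H\"older for $\delta_p$ by Lemma~\ref{le:reg}. In setting (b), it is $(1/p)$-H\"older for $\delta_H$. By Theorem~\ref{th:conc} or Lemma~\ref{le:ham}, and since $t/n\le\tau$, the middle term is at most $C\tau^{\gamma\alpha^L}$ outside an event of probability $2d_Le^{-t}\le\rho/2$.
\end{proof}

\begin{remark}\label{rk:old}
On the complete graph, suppose as in \cite{cktv} that $\psi^{-1}\circ\Phi^{(l)}_{x,n-1}$ has bounded differences $D_n$, where $\psi$ is $\alpha_\psi$-H\"older. Changing one point at a time shows that the increments of $\Phi^{(l)}_{x,n-1}$ are at most $C(nD_n\delta_H)^{\alpha_\psi}$. Lemma~\ref{le:ham} then gives \eqref{eq:local} with right-hand side $C(D_n^2nt)^{\alpha_\psi/2}$. Inequality \eqref{eq:prop} uses only their H\"older assumption. This recovers their equivariant bound up to constants, without its additional centering term $\widetilde D_n$.
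\end{remark}

\section{Proof of Theorem~\ref{th:power}}\label{a:power}

\begin{lemma}\label{le:pm}
Let $g:\X\to[0,1]$, let $Y_1,\dots,Y_k$ be independent with law $P$, and let $\eta=t/k$ with $1\le t\le k$. Put $\Delta=\bigl|\av{g(Y_j)}_p-\|g\|_{L^p(P)}\bigr|$. The following hold with probability at least $1-3e^{-t}$.
\begin{enumerate}
\item[(i)] If $p<\infty$, then $\Delta\le23\,\eta^{\min(1/2,1/p)}$.
\item[(ii)] If $g$ is $1$-Lipschitz and \eqref{eq:vol} holds, then $\Delta\le C\eta^{\gamma(p,d)}$ for $d\ge2$, and $\Delta\le C(\sqrt{\eta/p}+\eta)$ for $d=1$. Here $C=C(d,\kappa)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $M=\sup g$, which we may assume positive, and first let $p<\infty$. Let $a$ and $\hat a$ be the true and empirical means of $(g/M)^p$, so that $\Delta=M|\hat a^{1/p}-a^{1/p}|$. By \eqref{eq:bernstein} below, $|\hat a-a|\le\sqrt{2a\eta}+\eta$ with probability at least $1-2e^{-t}$. We work on this event.

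If $a\ge16\eta$, then $|\hat a-a|\le2\sqrt{a\eta}\le a/2$. The mean value theorem gives
\begin{equation}\label{eq:large}
\Delta\le4\,\frac Mp\,a^{1/p-1/2}\sqrt\eta .
\end{equation}
If $a<16\eta$, then $\hat a\le23\eta$, so
\begin{equation}\label{eq:small}
\max\bigl(\av{g(Y_j)}_p,\|g\|_{L^p(P)}\bigr)\le M(23\eta)^{1/p}.
\end{equation}
For $\eta\le a\le1$ and $b\ge0$ we have $a^{b-1/2}\sqrt\eta\le\eta^{\min(1/2,b)}$. Taking $b=1/p$ proves (i).

For (ii), let $x^*$ maximize $g$. On $B(x^*,M/(2p))\cap\X$ we have $(g/M)^p\ge(1-\frac1{2p})^p\ge\frac12$. By \eqref{eq:vol}, $a\ge\frac\kappa2(M/(2p))^d$, that is,
\begin{equation}\label{eq:peak}
M/p\le Ca^{1/d}.
\end{equation}
If $a\ge16\eta$, then \eqref{eq:large} and \eqref{eq:peak} give $\Delta\le Ca^{1/p+1/d-1/2}\sqrt\eta\le C\eta^{\gamma(p,d)}$. For $d=1$ they also give $\Delta\le C\sqrt{M/p}\,\sqrt\eta\le C\sqrt{\eta/p}$.

It remains to treat the cases $a<16\eta$ and $p=\infty$. Let $r=(8\eta/\kappa)^{1/d}$. If $r>1$, then $\eta>\kappa/8$ and the claim follows from $\Delta\le1$. Otherwise $B(x^*,r)$ has mass at least $8\eta$. By \eqref{eq:chernoff}, it contains at least $\eta k$ sample points with probability at least $1-e^{-t}$. Both the empirical and the true norm are then at least $(M-r)\eta^{1/p}$. For $p=\infty$ this gives $\Delta\le r$. For $p<\infty$, we combine it with \eqref{eq:small}, \eqref{eq:peak} and the convexity bound $23^{1/p}-1\le22/p$:
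\[
\Delta\le\eta^{1/p}\bigl(22M/p+r\bigr)\le C\eta^{1/p+1/d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:power}]
Let $g_x$ be a coordinate of $W(x,\cdot)\,m^{(l)}\circ f^{(l-1)}$. It is nonnegative and bounded uniformly in $x$ and $p$.

In case (ii), we have $\sup|g_x-g_{x'}|\le C|x-x'|$ and $P_x\le(1+C|x-x'|)P_{x'}$. Hence every $f^{(l)}$ is Lipschitz, uniformly in $p$, and so is every $g_x$. Moreover, $P_x$ satisfies \eqref{eq:vol} with constant $u\kappa$.

The layers satisfy Assumption~\ref{as:hol} with $\alpha=1$ and $K$ independent of $p$, so \eqref{eq:prop} holds. Condition on $X_i$ and $\NN(i)$ as in Appendix~\ref{a:main}, and apply Lemma~\ref{le:pm} to $g_x/C$ and $P_x$, with $\eta\le2\tau$. This bounds every $\xi_l$ by the announced rate, outside an event of probability $n(1+3\sum_ld_l)e^{-t}\le\rho$.
\end{proof}

\section{Examples}\label{a:ex}

\subsection{Examples~\ref{ex:mean} to~\ref{ex:sort}}

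\paragraph{H\"older property.}
Example~\ref{ex:mean} is a ratio of two averages of bounded Lipschitz functions, with denominator bounded below, so it has order $1$. Example~\ref{ex:power} has order $p$ by Minkowski's inequality. The soft maximum and the order statistics are nondecreasing in each message and commute with adding a constant to all messages. They are therefore $1$-Lipschitz in the supremum norm of the messages, which covers Examples~\ref{ex:soft} to~\ref{ex:sort}.

\paragraph{Betweenness.}
Example~\ref{ex:mean}, Example~\ref{ex:power} with $p<\infty$, and Example~\ref{ex:soft} are increasing functions of a weighted average. The average over a union is a convex combination of the averages over its parts. The $b$-quantile is the least $r$ such that the fraction of messages at most $r$ reaches $b$, and this fraction is again an average. The maximum is the case $b=1$.

\subsection{Proof of Proposition~\ref{pr:between}}

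The layers satisfy Assumption~\ref{as:hol} with $\alpha=1$. Write $\gamma=\gamma(p,d)$. Suppose that $f^{(0)},\dots,f^{(l-1)}$ have been constructed. They are Lipschitz by Lemma~\ref{le:reg}, applied to the first $l-1$ layers. Fix $x$ and a coordinate of the aggregation of layer $l$. Let $A_k$ be its value at $x$, with input $f^{(l-1)}$, on $k$ independent neighbors of law $P_x$. Put $\mu_k=\E A_k$. By Theorem~\ref{th:conc},
\begin{equation}\label{eq:Ak}
\P\bigl(|A_k-\mu_k|>C(v/k)^\gamma\bigr)\le2e^{-v}\qquad(v\ge1).
\end{equation}

Split $bk$ neighbors into $b$ blocks of size $k$, and take $v=\ln(4b+4)$. With probability at least $1/2$, the deviation bound in \eqref{eq:Ak} holds for all blocks and for their union. By betweenness, the aggregate of the union lies between the least and the greatest block aggregate. Hence
\[
|\mu_{bk}-\mu_k|\le C\bigl(\ln(4b+4)/k\bigr)^\gamma\qquad\text{for all integers }b,k\ge1 .
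\]
With $b=2$, this shows that $\mu_{2^jk}$ converges as $j\to\infty$ to a limit $\ell_k$, and that $|\mu_k-\ell_k|\le Ck^{-\gamma}$. With $b$ fixed and $k=2^j\to\infty$, it shows that $\ell_b=\ell_1$. By Lemma~\ref{le:center}, $\E|A_k-\ell_1|\le Ck^{-\gamma}$, uniformly in $x$.

Collect the limits $\ell_1$ of all coordinates in a vector $\ell(x)$. It is a uniform limit of bounded Borel functions of $x$. Set $f^{(l)}(x)=\psi(f^{(l-1)}(x),\ell(x))$. Since $\psi$ is Lipschitz, $s_a^{(l)}\le Ca^{-\gamma}$. This completes the induction, and Theorem~\ref{th:main} gives the bound on the error.\qed

\subsection{Proof of Theorem~\ref{th:lower}}

By Chebyshev's inequality, the degree $k$ of node $1$ lies in $[N/2,3N/2]$ with probability at least $1-4/N\ge1/2$. We condition on such a value and bound the error at that node from below. We use two events.

First, let $\chi_j$ be independent copies of a bounded, nonconstant variable whose law is symmetric about $0$. Then
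\begin{equation}\label{eq:anti}
\P\Bigl(\frac1k\sum_{j\le k}\chi_j\ge c\sqrt{\nu/k}\Bigr)\ge c^\nu .
\end{equation}
Indeed, split the indices into $\nu$ blocks of size at least $k/(2\nu)$. By symmetry and the Paley--Zygmund inequality for its square, each block sum exceeds $c\sqrt{k/\nu}$ with probability at least $c$. The blocks are independent.

Second, let $r=(\nu/N)^{1/d}$. The cube $[0,r]^d$ contains no neighbor of node $1$ with probability $(1-\nu/N)^k\ge e^{-3\nu}$.

In cases (i) and (ii) we use the message $m(z)=\min(1,z_+)$. The layer then computes the empirical $L^p$ norm of $f$, and its limit is $\|f\|_{L^p(P)}$.

\paragraph{Case (i).}
If $1/p+1/d\le1/2$, take $f(x)=(r-\max_ix_i)_+$. It is at least $r/2$ on $[0,r/2]^d$, so
\[
\|f\|_{L^p(P)}\ge(r/2)^{1+d/p}\ge c(\nu/N)^\gamma .
\]
The output is $0$ when $[0,r]^d$ contains no neighbor. If $1/p+1/d>1/2$, then $p<\infty$, and we take the $1$-Lipschitz function $f(x)=((1+x_1)/2)^{1/p}$. Then $f^p$ is uniform on $[1/2,1]$, and $a\mapsto a^{1/p}$ has derivative at least $1/p$ on that interval. Apply \eqref{eq:anti} to $f^p-3/4$.

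\paragraph{Case (ii).}
For $p\le2$, use the last function. For $p>2$, use the indicator of $[0,r]^d$. Its norm is $(\nu/N)^{1/p}$, and the output is $0$ when this cube contains no neighbor.

\paragraph{Case (iii).}
Take $f(x)=\mathbf 1_{x_1\le1/2}$. Let the layer be the $p$-Wasserstein distance between the empirical law of the $z_j$ and the uniform law on $\{0,1\}$. Assumption~\ref{as:hol} follows from the triangle inequality. On binary inputs the layer equals $|\frac1k\sum_jz_j-\frac12|^{1/p}$. Its limit is $0$, and \eqref{eq:anti} applies.

\paragraph{Several layers.}
Let $A$ be the layer of case (i) or (iii), and let $A_\infty$ be its constant limit. On $k$ neighbors, $\E|A-A_\infty|\le Ck^{-\gamma}$. This follows by integrating Lemma~\ref{le:pm} in case (i), and from Jensen's inequality in case (iii). Take $F^{(1)}=|A-A_\infty|^\alpha$, and $F^{(l)}(z_0,\cdot)=|z_0|^\alpha$ for $l\ge2$. Then $f^{(l)}=0$ for $l\ge1$, $s_a^{(1)}\le Ca^{-\gamma\alpha}$, and $s_a^{(l)}=0$ for $l\ge2$. The output at node $1$ is $|A-A_\infty|^{\alpha^L}$, which gives the claim.\qed

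\section{Useful Results}

We use two standard bounds \cite{blm}. If $Z$ is binomial, Chernoff's bound gives
\begin{equation}\label{eq:chernoff}
\P(Z<\E Z/2)\le e^{-\E Z/8}.
\end{equation}
If $\hat a$ is the average of $k$ independent copies of a $[0,1]$-valued variable of mean $a$, Bernstein's inequality gives
\begin{equation}\label{eq:bernstein}
\P\bigl(|\hat a-a|>\sqrt{2at/k}+t/k\bigr)\le2e^{-t}\qquad(t>0).
\end{equation}

\begin{lemma}[Centering]\label{le:center}
Let $0<b\le1$ and $A>0$. Suppose that $\P(|Z-\mu|>At^b)\le2e^{-t}$ for all $t\ge1$. Then $\E|Z-\mu|\le2A$, and $\P(|Z-\E Z|>3At^b)\le2e^{-t}$ for all $t\ge1$.
\end{lemma}
\begin{proof}
Since $t^b\le t$, we have $\E|Z-\mu|\le A(1+\int_1^\infty2e^{-t}dt)\le2A$. The second claim follows from the triangle inequality.
\end{proof}

\begin{lemma}[Smoothing]\label{le:smooth}
Let $\Phi:\X^k\to\R$ be symmetric with $|\Phi(y)-\Phi(y')|\le\delta_p(y,y')^\beta$, where $0<\beta\le1$. For every $\eps>0$ there is a smooth symmetric $\Phi_\eps$ on $(\R^D)^k$ that is $\eps^{\beta-1}$-Lipschitz for $\delta_p$ and satisfies $|\Phi-\Phi_\eps|\le2\eps^\beta$ on $\X^k$.
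\end{lemma}
\begin{proof}
The function $y\mapsto\inf_{y'\in\X^k}\{\Phi(y')+\eps^{\beta-1}\delta_p(y,y')\}$ is symmetric and $\eps^{\beta-1}$-Lipschitz. On $\X^k$ it lies between $\Phi-\eps^\beta$ and $\Phi$, because $r^\beta\le\eps^\beta+\eps^{\beta-1}r$ for $r\ge0$. Convolve it in each variable with the same smooth probability density supported in $B(0,\eps)$. This preserves both properties and changes the values by at most $\eps^\beta$.
\end{proof}

\begin{lemma}[Hamming concentration]\label{le:ham}
Let $P$ be any probability measure on $\X$, and suppose that $|\Phi(y)-\Phi(y')|\le\delta_H(y,y')^\beta$ with $0<\beta\le1$. Then, under $P^{\otimes k}$,
\[
\P\bigl(|\Phi-\E\Phi|>3(2t/k)^{\beta/2}\bigr)\le2e^{-t}\qquad(t\ge1).
\]
\end{lemma}
\begin{proof}
Marton's inequality \cite{marton} states that the distance between two Borel sets satisfies
\[
\delta_H(E,E')\le\sqrt{\tfrac1{2k}\ln\tfrac1{\P(E)}}+\sqrt{\tfrac1{2k}\ln\tfrac1{\P(E')}} .
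\]
Let $\mu$ be a median of $\Phi$, and take $E=\{\Phi\le\mu\}$ and $E'=\{\Phi\ge\mu+r\}$ with $r>0$. If $\P(E')\ge e^{-t}$, we get $r^{1/\beta}\le\sqrt{2t/k}$. Hence $\P(\Phi>\mu+(2t/k)^{\beta/2})\le e^{-t}$. Repeat with $-\Phi$ and apply Lemma~\ref{le:center}.
\end{proof}

\end{document}
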